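# Congested Wasserstein Attraction Never Jams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a crowd that is attracted to a target distribution by the squared Wasserstein distance while its density stays below a threshold. Peyré introduced this gradient flow and simulated it in rooms with obstacles, where the usual convexity arguments fail. We show that the crowd cannot get stuck: it always converges to the Wasserstein projection of the target. The convergence is exponential if the target obeys the density bound. In general the energy gap is $O(1/t)$, and this order is optimal on a single planar domain. The constants depend only on the doubling and Poincaré constants of the domain. They involve no curvature bound and do not depend on the target, the threshold or the time step. Conversely, on a compact doubling geodesic space, uniform exponential convergence to admissible targets implies the Poincaré inequality. The rates extend to the entropic scheme on a grid, to two crowds attracting each other, and to porous medium congestion.

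## 1. Introduction

### 1.1. Wasserstein Attraction with Congestion

**The model.** In [20, Section 5.2], Peyré steers a crowd $p$ toward a target $r$ by the Wasserstein gradient flow of
$$f(p)=\tfrac12W(p,r)^2\quad\text{under the constraint}\quad p\le\kappa .$$
Here $W$ is the quadratic Wasserstein distance built on the geodesic distance of the domain. Each individual heads for the destination that optimal transport currently assigns to it, and a pressure prevents overcrowding. Peyré observes that the constraint generally keeps the crowd from reaching $r$.

**The question.** Where does the crowd go instead, and how long does it take? Can it remain blocked behind an obstacle? Each step of the scheme is a convex problem, but this gives no rate that survives as the time step tends to zero. Convexity along Wasserstein geodesics is not available either. Shortest paths run along the walls of obstacles, so a geodesic between two admissible densities can put mass on a null set.

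### 1.2. Previous Works

**Congested flows.** The hard congestion model is due to Maury, Roudneff-Chupin and Santambrogio [17], see also [18]. Alexander, Kim and Yao [1] prove exponential convergence to equilibrium in $\mathbb R^d$ for a fixed uniformly convex potential. The Euclidean projection onto the constraint set is studied in [7, 18]. Laborde [15] proves existence for diffusion systems coupled through transport costs. The entropic scheme of [20] is analyzed on finite time intervals in [3, 4].

**Rates without displacement convexity.** For energies that are convex in the linear sense, rates are known when the flow contains linear diffusion [5, 6, 19]. The proofs use logarithmic Sobolev inequalities or lower bounds on the density. These tools do not apply to a crowd surrounded by vacuum, whose support may be disconnected. We know of no earlier convergence result for congested attraction in the presence of obstacles.

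**Poincaré inequalities.** Our main estimate is a one-sided variant of Hajłasz's pointwise inequality [8], proved with chains of balls as in [9]. Lott and Villani [16] and Rajala [21] derive Poincaré inequalities from density bounds along Wasserstein geodesics. Our converse borrows Rajala's idea of transporting mass between the two sides of a median.

### 1.3. Contributions

Let $f_*$ be the constrained minimum of $f$. Our main result, Proposition 4.2, states that the iterates with time step $\tau\le1$ satisfy
$$f(p_k)-f_*\le\max\Big\{e^{-t/T}\big(f(p_0)-f_*\big),\ \frac Tt\,f_*\Big\},\qquad t=k\tau,$$
where $T$ depends only on the domain. It follows from an inequality proved in Section 3: *the excess distance to the target is at most a constant times the speed of the crowd*. The difficulty is that the speed gives information only where the crowd is present, and this set is arbitrary.

Proposition 4.3 shows that the term in $1/t$ is optimal. This term is absent in convex domains, so it is caused by the obstacles. Proposition 4.4 shows that the Poincaré inequality is exactly the hypothesis needed among doubling spaces. Section 5 treats several variants drawn from [20].

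### 1.4. Notations

Throughout, $(\mathcal M,d)$ is a compact geodesic space with more than one point, and $\mu$ is a finite Borel measure on it. Absolutely continuous measures are identified with their densities. Balls are open, $\lambda B$ is the concentric dilation of $B$, and $\langle w\rangle_B$ is the $\mu$-average of $w$ on $B$.

For a Lipschitz function $w$, the local Lipschitz constant and the descending slope are
$$\operatorname{Lip}w(x)=\limsup_{z\to x}\frac{|w(x)-w(z)|}{d(x,z)},\qquad|\nabla w|(x)=\limsup_{z\to x}\frac{(w(x)-w(z))_+}{d(x,z)}.$$
The slope vanishes at minimum points. Hence, for $v\in\mathbb R$,
$$|\nabla\max(w,v)|=|\nabla w|\,1_{\{w>v\}}.\tag{1.1}$$

We set $\varphi^c(y)=\min_x\big(\frac12d(x,y)^2-\varphi(x)\big)$. A continuous $\varphi$ is a *Kantorovich potential* for $(p,r)$ if $\int\varphi\,dp+\int\varphi^c\,dr=\frac12W(p,r)^2$. In that case $\varphi(x)+\varphi^c(y)=\frac12d(x,y)^2$ on the support of every optimal coupling.

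## 2. Congested Attraction Flows

### 2.1. Domains

We always assume that $\mu$ is doubling:
$$0<\mu(2B)\le C_D\,\mu(B)\quad\text{for every ball }B.\tag{D}$$
Except in Section 4.3, we also assume the Poincaré inequality. It asks that, for some $\lambda\ge1$, every Lipschitz $w$ and every ball $B$ of radius $R$ satisfy
$$\big\langle|w-\langle w\rangle_B|\big\rangle_B\le C_PR\,\big\langle(\operatorname{Lip}w)^2\big\rangle_{\lambda B}^{1/2}.\tag{P}$$
The letter $C$ denotes constants depending only on $(C_D,C_P,\lambda)$.

Both conditions hold on the closure of a bounded connected Lipschitz domain with its geodesic distance, and on compact connected Riemannian manifolds. They are stable under bi-Lipschitz changes of $d$, and under multiplication of $\mu$ by a weight bounded above and below. Anisotropic metrics and spatially varying thresholds are therefore covered.

### 2.2. JKO Stepping

Fix $\kappa\ge1/\mu(\mathcal M)$, and let $K=K_\kappa$ be the compact set of probability measures $p\le\kappa\mu$. The target $r$ is any probability measure. We set $f=\frac12W(\cdot,r)^2$ and $f_*=\min_Kf$. Following [11], a *flow* with step $\tau$ is any sequence with $p_0\in K$ and
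$$p_k\in\operatorname*{argmin}_{p\in K}\ \frac1{2\tau}W(p,p_{k-1})^2+f(p).\tag{2.1}$$
This is the scheme of [20, Section 5.2] before spatial discretization and entropic smoothing, which are restored in Section 5.1.

We write $D_k=W(p_k,r)$, $D_*=\sqrt{2f_*}$ and $\delta_k=W(p_k,p_{k-1})$. Comparing $p_k$ with $p_{k-1}$ gives
$$\delta_k^2\le\tau\,(D_{k-1}^2-D_k^2).\tag{2.2}$$
The following optimality conditions are familiar in Euclidean space [7, 17]. A proof in our setting is given in Appendix A.

**Proposition 2.1.** *Let $q$ be a probability measure and $\tau\in(0,\infty]$. There are Lipschitz functions $\varphi,u$ such that every minimizer $p$ of $\frac1{2\tau}W(\cdot,q)^2+f$ on $K$ satisfies:*

- *(a) $\varphi$ is a Kantorovich potential for $(p,r)$;*
- *(b) $p=\kappa$ a.e. on $\{u>\varphi\}$, and $p=0$ a.e. on $\{u<\varphi\}$;*
- *(c) $\|\nabla u\|_{L^2(p)}\le W(p,q)/\tau$.*

*If $\tau=\infty$, then $u$ is constant.*

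The pressure is $(u-\varphi)_+$, and the velocity of the crowd is formally $-\nabla u$.

### 2.3. The Projection of the Target

The next proposition carries the saturation property of [7] over to our setting.

**Proposition 2.2.** *The function $f$ has a unique minimizer $p_*$ on $K$.*

*Proof.* Take $\varphi$ and the constant $u$ from Proposition 2.1 with $\tau=\infty$, and set $A=\{\varphi=u\}$. Let $p$ be a minimizer and $\pi$ an optimal coupling of $(p,r)$. For $\pi$-a.e. $(x,y)$ with $x\ne y$, we have $\varphi<\varphi(x)\le u$ on $B(y,d(x,y))$. This ball thus misses $A$, and in particular $y\notin A$.

The ball contains $B(z,d(x,z))$ for every $z\neq x$ on a geodesic from $x$ to $y$. By (D), $x$ is not a density point of $A$. The Lebesgue differentiation theorem [10] then shows that $\pi$-a.e. pair with $x\in A$ or $y\in A$ has $x=y$. Hence $p|_A=r|_A$, and (b) determines $p$ outside $A$. ∎

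### 2.4. Convex Domains

For comparison, we recall what the standard argument gives on a convex body with Lebesgue measure. The set $K$ is then convex along generalized geodesics with base $r$ [2, Chapter 9], [18]. So there are random variables $(X,Y,X')$ with laws $(p_{k-1},r,p_*)$ such that $(X,Y)$ and $(X',Y)$ are optimal, and the law of $(1-s)X+sX'$ lies in $K$. Using this law in (2.1) gives
$$f(p_k)\le(1-s)f(p_{k-1})+sf_*+\tfrac12\big(s^2/\tau-s(1-s)\big)\,\mathbb E|X-X'|^2 .$$
The choice $s=\tau/(1+\tau)$ yields $f(p_k)-f_*\le(1+\tau)^{-k}(f(p_0)-f_*)$ for every target. With obstacles, both the argument and its conclusion fail.

## 3. A Slope Inequality without Curvature

### 3.1. Maximal Functions and Medians

A Borel function $g\geq0$ is an *upper gradient* of $w$ if, along every rectifiable curve, the integral of $g$ bounds the difference of the endpoint values of $w$. For Lipschitz $w$, the slope $|\nabla w|$ is an upper gradient. Indeed, it bounds the absolute value of the derivative of $w$ along any unit-speed curve, wherever that derivative exists.

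We use three known facts about complete doubling spaces, all with quantitative constants. Inequality (P) is equivalent to its version for upper gradients [12]. Its exponent $2$ can be lowered [13]. In a geodesic space one can take $\lambda=1$ [9, Section 9]. Together they give $s\in(1,2)$, depending only on $(C_D,C_P,\lambda)$, such that
$$\big\langle|w-\langle w\rangle_B|\big\rangle_B\le CR\,\big\langle|\nabla w|^s\big\rangle_B^{1/s}\tag{3.1}$$
for every Lipschitz $w$ and every ball $B$ of radius $R$.

For $G\ge0$, set $MG(x)=\sup_{R>0}\langle G^s\rangle_{B(x,R)}^{1/s}$. Since $s<2$, the maximal theorem [10] gives
$$\|MG\|_{L^2(\mu)}\le C\|G\|_{L^2(\mu)}.\tag{3.2}$$

A *median* of $w$ on $B$ is a number $a$ such that $\{w\ge a\}$ and $\{w\le a\}$ each fill at least half of $B$. For every $v\in\mathbb R$, the number $\max(a,v)$ is then a median of $\max(w,v)$, and
$$|a-v|\le2\langle|w-v|\rangle_B.\tag{3.3}$$

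We first record the classical chaining estimate [9].

**Proposition 3.1.** *Let $B=B(y,R)$ and $d(x,y)\le R$. If $w$ is Lipschitz and $|\nabla w|\le G$ on $B$, then $\langle|w-w(x)|\rangle_B\le CR\,MG(x)$.*

*Proof.* Choose $z_j$ on a geodesic from $x$ to $y$ with $d(x,z_j)=2^{-j}d(x,y)$, and set $B_j=B(z_j,2^{-j}R)$. Then $B_0=B$ and
$$B_{j+1}\subset B_j\subset3B_{j+1},\qquad B_j\subset B(x,2^{1-j}R)\subset3B_j .$$
By (3.1) and (D), both $\langle|w-\langle w\rangle_{B_j}|\rangle_{B_j}$ and $|\langle w\rangle_{B_j}-\langle w\rangle_{B_{j+1}}|$ are at most $C2^{-j}R\,MG(x)$. Sum over $j$ and use $\langle w\rangle_{B_j}\to w(x)$. ∎

### 3.2. A One-sided Pointwise Estimate

The key estimate uses the slope of $u$ only where $u$ lies above a paraboloid. The idea is that if an individual at $x$ moves slowly, pressure must build up on the way to its destination $y$. That route is then mostly saturated, so the speed of the crowd controls $u$ along it.

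**Proposition 3.2.** *Let $x,x',y\in\mathcal M$, $\ell=d(x,y)$, $\ell'=d(x',y)$ and $V=\frac12d(\cdot,y)^2$. Let $u$ be Lipschitz with $u(x)\ge V(x)$, and let $G\ge|\nabla u|\,1_{\{u>V\}}$ be bounded and Borel. Then*
$$u(x)-\max\big(u(x'),V(x')\big)\le C(\ell+\ell')\big(|\nabla u|(x)+MG(x)+MG(x')\big).$$

*Proof.* We may assume $\ell+\ell'>0$. Write
$$a=u(x),\quad b=\max(u(x'),V(x'))\ge0,\quad g=|\nabla u|(x)+MG(x),\quad g'=MG(x').$$

*Step 1: reduction.* For $R>0$ with $R\ge\ell'$, let $w_R=\max(u,R^2/2)$. Since $V<R^2/2$ on $B(y,R)$, identity (1.1) gives $|\nabla w_R|\le G$ on that ball. Moreover $w_R(x')=\max(b,R^2/2)$.

Take $R=\max(\ell,\ell')$ and apply Proposition 3.1 at $x$ and at $x'$. This gives
$$a\le w_R(x)\le\max(b,\ell^2/2)+CR\,(g+g').$$
We are done if $b\ge\ell^2/2$. Assume from now on that $b<\ell^2/2$, so that $\ell'<\ell$. It remains to prove
$$\ell^2/2-b\le C\ell\,(g+g').\tag{3.4}$$

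*Step 2: from $x$ to $y$.* For $j\ge0$, let $\rho_j=2^{-j}\ell$. Let $z_j$ be the point at distance $\rho_j$ from $x$ on a fixed geodesic from $x$ to $y$. Set
$$B_j=B(z_j,\rho_j/2),\qquad B_j'=B(z_j,3\rho_j/4),\qquad v_j=\ell^2/2-\ell\rho_j/8 .$$
We have $B_j\cup B_{j+1}\subset B_j'\subset B(x,2\rho_j)$, and these four balls have comparable measures. On $B_j'$ we have $d(\cdot,y)<\ell-\rho_j/4$, hence $V<v_j$. By (1.1), $|\nabla\max(u,v_j)|\le G$ on $B_j'$.

Let $a_j$ be a median of $u$ on $B_j$. Apply (3.1) to $\max(u,v_j)$ on $B_j'$, and then (3.3) on $B_j$ and $B_{j+1}$. We obtain a constant $C_0\ge1$, depending only on $(C_D,C_P,\lambda)$, with
$$|\max(a_j,v_j)-\max(a_{j+1},v_j)|\le C_0\rho_j\,g.\tag{3.5}$$

If $\ell\le16C_0g$, then (3.4) holds because $b\ge0$. Otherwise, fix any $\bar g>g$ with $16C_0\bar g<\ell$. We claim that
$$a_j\ge a-2C_0\rho_j\bar g\qquad\text{for all }j\ge0.\tag{3.6}$$
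Since $\bar g>|\nabla u|(x)$, we have $u\ge a-\bar g\,d(x,\cdot)$ near $x$. So (3.6) holds for all large $j$. If it holds for $j+1$, then (3.5) and $a\ge\ell^2/2$ give
$$\max(a_j,v_j)\ge a_{j+1}-C_0\rho_j\bar g\ge a-2C_0\rho_j\bar g>v_j .$$
The maximum on the left is therefore $a_j$, and (3.6) holds for $j$. This proves the claim by downward induction. Letting $\bar g\downarrow g$, we get
$$a_0\ge\ell^2/2-2C_0\ell g.\tag{3.7}$$

*Step 3: from $y$ to $x'$.* Now take $R=\max(\ell/2,\ell')$, so that $B_0\subset B(y,R)\subset2B_0$. The number $\max(a_0,R^2/2)$ is a median of $w_R$ on $B_0$. By (3.3), (D) and Proposition 3.1 at $x'$,
$$a_0\le w_R(x')+C\ell g'=\max(b,\ell^2/8)+C\ell g'.$$
Since $0\le b<\ell^2/2$, combining this with (3.7) gives
$$\tfrac34\big(\ell^2/2-b\big)\le\ell^2/2-\max(b,\ell^2/8)\le C\ell\,(g+g').$$
This is (3.4). ∎

### 3.3. Speed Controls Excess Distance

**Proposition 3.3.** *There is $\Lambda\ge1$, depending only on $(C_D,C_P,\lambda)$, with the following property. If $p\in K$ and the Lipschitz functions $\varphi,u$ satisfy (a) and (b) of Proposition 2.1, then*
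$$W(p,r)-W(q,r)\le\Lambda\,\|\nabla u\|_{L^2(p)}\qquad\text{for every }q\in K.$$

*Proof.* Let $I=\|\nabla u\|_{L^2(p)}$, $P=(u-\varphi)_+$ and $G=|\nabla u|\,1_{\{u>\varphi\}}$. By (b),
$$\int P\,dq\le\kappa\int P\,d\mu=\int P\,dp,\qquad\kappa\int G^2\,d\mu\le I^2.\tag{3.8}$$
Since $p,q\le\kappa\mu$, inequality (3.2) shows that $MG$ has norm at most $CI$ in both $L^2(p)$ and $L^2(q)$.

Glue optimal couplings of $(p,r)$ and $(q,r)$ into a measure $\pi$ on triples $(x,y,x')$ with marginals $(p,r,q)$. Given a triple, put $V=\frac12d(\cdot,y)^2$ and $\tilde u=u+\varphi^c(y)$. Then $\tilde u-V\le u-\varphi$ everywhere. For $\pi$-a.e. triple, equality holds at $x$, and $u(x)\ge\varphi(x)$. Therefore
$$\tilde u(x)=V(x)+P(x),\qquad\{\tilde u>V\}\subset\{u>\varphi\},\qquad\max(\tilde u,V)\le V+P .$$
Proposition 3.2 applies to $\tilde u$, with the same $G$ for all these triples. It gives
$$\tfrac12\ell^2+P(x)-\tfrac12\ell'^2-P(x')\le C(\ell+\ell')\big(|\nabla u|(x)+MG(x)+MG(x')\big).$$
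Integrate against $\pi$. By (3.8) and the Cauchy–Schwarz inequality,
$$\tfrac12W(p,r)^2-\tfrac12W(q,r)^2\le C\big(W(p,r)+W(q,r)\big)\,I .$$
Factoring the left side proves the result. ∎

## 4. Convergence Rates

### 4.1. Convergence to the Projection

We isolate an elementary recursion, which is used again in Section 5.

**Proposition 4.1.** *Let $\theta\in(0,1]$ and $k\ge1$. Suppose that numbers $D_0,\dots,D_k\ge D_*\ge0$ satisfy $D_{j-1}^2-D_j^2\ge\theta(D_j-D_*)^2$ for $1\le j\le k$. Then $\Delta_j=D_j^2-D_*^2$ satisfies*
$$\Delta_k\le\max\Big\{e^{-k\theta/14}\Delta_0,\ \frac{14D_*^2}{k\theta}\Big\}.$$

*Proof.* The sequence $\Delta_j$ is nonincreasing, and we may assume $\Delta_k>0$. Since $(D_j+D_*)^2\le2\Delta_j+4D_*^2$,
$$\Delta_{j-1}\ge\Delta_j+\frac{\theta\Delta_j^2}{2\Delta_j+4D_*^2}.$$
If $\Delta_j\ge D_*^2$, this gives $\Delta_{j-1}\ge(1+\theta/6)\Delta_j\ge e^{\theta/7}\Delta_j$. Otherwise it gives $\Delta_{j-1}\ge\Delta_j\big(1+\theta\Delta_j/(6D_*^2)\big)$, and hence $\Delta_j^{-1}-\Delta_{j-1}^{-1}\ge\theta/(7D_*^2)$. One of the two cases occurs for at least $k/2$ indices. ∎

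**Proposition 4.2 (main result).** *Let $T=14\Lambda^2$. For every $\kappa$, every target $r$ and every $\tau\in(0,1]$, every flow converges to $p_*$. For $t=k\tau>0$, it satisfies*
$$f(p_k)-f_*\le\max\Big\{e^{-t/T}\big(f(p_0)-f_*\big),\ \frac Tt\,f_*\Big\}.\tag{4.1}$$
*In particular, if $r\in K$, then $W(p_k,r)\le e^{-t/(2T)}\,W(p_0,r)$.*

*Proof.* Propositions 2.1 and 3.3 give
$$D_k-D_*\le\Lambda\,\delta_k/\tau.\tag{4.2}$$
By (2.2), Proposition 4.1 applies with $\theta=\tau/\Lambda^2$, which proves (4.1). Convergence follows from the compactness of $K$, the continuity of $f$ and Proposition 2.2. ∎

Since $T$ does not depend on $\tau$, estimate (4.1) also holds for every continuous-time limit of the scheme.

### 4.2. Optimality of the Rate

The slow examples consist of a row of side rooms. Adjacent rooms share a destination, so mass can be shifted from one room to the next at almost no cost in energy. A slight imbalance along a row of $n$ rooms then takes a time of order at least $n^2$ to even out.

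**Proposition 4.3.** *There are a constant $c>0$ and a compact planar domain, satisfying (D) and (P) for its geodesic distance and Lebesgue measure, with the following property. For every $t\ge1$, one can choose $\kappa$, $r$ and $p_0\in K$ so that every flow starting at $p_0$, with any step $\tau$, satisfies*
$$f(p_k)-f_*\ge\frac ct\,f(p_0)>0\qquad\text{whenever }k\tau\le t .$$

*Proof.* All constants in this proof are absolute.

*Step 1: the domain.* Let $\Theta$ be the triangle with vertices $(-1,0)$, $(0,0)$ and $(2,-1)$. For $n\ge5$, let $J=[-6,6n+12]$. The $n$-th pattern is the box $J\times[0,12]$ together with the rooms $\Theta+(6i,0)$, $1\le i\le n$. Shrink this pattern by the factor $n^{-3}$. The widths are then summable, so we can place the boxes side by side inside a square, along its bottom edge. Let $\mathcal M$ be the union of the square and all the rooms.

Let $Q=[-3,3]\times[0,4]$. Fix a piecewise affine homeomorphism of the polygon $Q\cup\Theta$ onto $Q$ that is the identity on the left, right and top sides. Use a scaled copy of it at each room, and the identity elsewhere. This maps $\mathcal M$ homeomorphically onto the square and distorts lengths and areas by bounded factors. Hence (D) and (P) hold.

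Rescaling $d$ multiplies both terms of (2.1) by the same factor. We may therefore fix $n$ and work in the original coordinates of the $n$-th pattern.

*Step 2: distances.* Let $y_i=(6i+3,4)$ for $0\le i\le n$, and let $V=\frac12\min_id(\cdot,y_i)^2$. Translate the $i$-th room to $\Theta$, so that $y_{i-1}$ and $y_i$ become $(-3,4)$ and $(3,4)$. For $x\in\Theta$ and $y$ in the square,
$$d(x,y)=\min_{-1\le\xi\le0}\big(|x-(\xi,0)|+|(\xi,0)-y|\big).$$
From every point $(\xi,0)$ of the door, the other $y_j$ are farther than $(-3,4)$, so they play no role in $V$.

Let $Z_i$ be the part of the room where $x_1\ge1/3$. There $|x_2|\le(x_1+1)/3\le4x_1/3$, so $x_1/|x|\ge3/5$. For $y=(\pm3,4)$, the convex function of $\xi$ above has derivative at most $-x_1/|x|+3/5\le0$ at $\xi=0$. Consequently
$$d(x,y_{i-1})=d(x,y_i)=5+|x|\qquad\text{on }Z_i .$$
On the rest of the room, $|x|\le1$ and $V\le18$. Since $1<\sqrt{42}-5<\sqrt{46}-5<\sqrt5$, we obtain three facts.

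- The set $Z_i\cap\{V<21\}$ has a fixed positive area.
- The area of $Z_i\cap\{V<v\}$ has derivative at least $c$ for $v\in[21,23]$.
- For $\eta\le1$, the set $\{|V-22|\le\eta\}$ has area at most $Cn\eta$. Indeed, it is covered by $2n+1$ Euclidean annuli of bounded radius and width at most $C\eta$.

*Step 3: the target.* Let $1/\kappa$ be the area of $\{V<22\}$, so that $\kappa\ge c/n$. Put $p_*=\kappa1_{\{V<22\}}$. Assign each point measurably to a nearest $y_j$, splitting the mass on $Z_i$ equally between $y_{i-1}$ and $y_i$. Let $r$ be the image of $p_*$ under this rule. For every $p\in K$,
$$f(p)\ge\int V\,dp\ge\int V\,dp_*=f(p_*),$$
so $p_*$ is indeed the projection of $r$.

*Step 4: the initial crowd.* Return to the coordinates of the pattern. Let $\psi(x)$ be the point of $J$ nearest to $x_1$, so that $\psi$ is $1$-Lipschitz. Let $\varepsilon=\varepsilon_0/n^2$, with $\varepsilon_0$ a small constant. Choose $p_0$ minimizing $\int(V-\varepsilon\psi)\,dp$ over $K$.

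Then $p_0=\kappa$ on $\{V<u\}$ and $p_0=0$ on $\{V>u\}$, where $u=22+\varepsilon(\psi-\xi_0)$ for some $\xi_0$. Since $p_0$ and $p_*$ have equal mass, $\xi_0\in J$. Thus $|u-22|\le10\varepsilon n\le1$, and Step 2 gives
$$\|p_0-p_*\|_{L^1}\le C\kappa\varepsilon n^2=C\kappa\varepsilon_0 .$$

Let $r_0$ be the image of $p_0$ under the rule of Step 3. Set $F_i=\sum_{j<i}(r_0-r)(\{y_j\})$, so that $|F_i|\le C\kappa\varepsilon_0$. On $Z_i\cap\{V<21\}$ we have $p_0=\kappa$. For small $\varepsilon_0$, we can therefore reassign a signed mass $F_i$ in this set from $y_{i-1}$ to $y_i$, for each $1\le i\le n$. The result is a coupling of $(p_0,r)$ that uses only nearest points. Hence $f(p_0)=\int V\,dp_0\le23$.

On at least $n/3$ rooms, $u-22$ has constant sign and modulus at least $\varepsilon n$. By Step 2,
$$f(p_0)-f_*=\int|V-22|\,|p_0-p_*|\,dx\ge c\,n\,\kappa\,(\varepsilon n)^2\ge c_1\varepsilon^2n^2.\tag{4.3}$$

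*Step 5: slow decay.* By the choice of $p_0$, every $p\in K$ satisfies
$$f(p)\ge\int V\,dp\ge f(p_0)+\varepsilon\int\psi\,d(p-p_0)\ge f(p_0)-\varepsilon\,W(p,p_0).$$
By (2.2), $W(p_k,p_0)^2\le k\sum_{j\le k}\delta_j^2\le2k\tau\,(f(p_0)-f(p_k))$. These two inequalities give $f(p_0)-f(p_k)\le2k\tau\varepsilon^2$.

Take the least $n\ge5$ with $c_1n^2\ge4t$. For $k\tau\le t$, inequality (4.3) yields $f(p_k)-f_*\ge c_1\varepsilon_0^2/(2n^2)\ge c/t$. Since $0<f(p_0)\le23$, the proof is complete. ∎

### 4.3. Necessity of the Poincaré Inequality

**Proposition 4.4.** *On a compact geodesic space satisfying (D), the following are equivalent.*

- *(i) Inequality (P) holds for some $C_P$ and $\lambda$.*
- *(ii) There is $T_0>0$ such that, for all $\kappa$, all $p_0,r\in K_\kappa$ and all $\tau\in(0,1]$, every flow satisfies $W(p_k,r)\le\frac12W(p_0,r)$ whenever $k\tau\ge T_0$.*

*Proof.* Proposition 4.2 shows that (i) implies (ii). Assume (ii), and cut a flow into blocks of $\lceil T_0/\tau\rceil$ steps. The distance to $r$ is at least halved on each block. By (2.2) and the Cauchy–Schwarz inequality,
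$$\sum_k\delta_k\le2\sqrt{T_0+1}\,D_0,\qquad\sum_k\delta_k^2\le\tau D_0^2.\tag{4.4}$$
Set $L=4\sqrt{T_0+1}$ and $\lambda=2L+1$.

Let $B$ be a ball of radius $R$, and let $w$ be Lipschitz with median $0$ on $B$. Let $a>0$ be such that $A=B\cap\{w\ge a\}$ has positive measure. Take $\kappa=1/\mu(A)$, and let $p_0$ and $r$ be the uniform probabilities on $A$ and on $B\cap\{w\le0\}$. Both lie in $K_\kappa$. Since $D_0\le2R$, the flow has length $\sum_k\delta_k\le LR$.

The flow may leave $\lambda B$, so we localize the test function. Put $\omega=a/(2LR)$ and
$$v=\min\big(w_+,\ (a-\omega\operatorname{dist}(\cdot,B))_+\big).$$
Then $0\le v\le a$ and $\int v\,d(p_0-r)=a$. Since $v$ vanishes outside $\lambda B$, we have $|\nabla v|\le\omega+1_{\lambda B}\operatorname{Lip}w$.

Let $S_\epsilon(x)$ be the supremum of $(v(x)-v(z))_+/d(x,z)$ over $0<d(x,z)<\epsilon$. For all $x,z$,
$$v(x)-v(z)\le S_\epsilon(x)\,d(x,z)+a\epsilon^{-2}d(x,z)^2 .$$
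Integrate against an optimal coupling of $(p_{k-1},p_k)$ and sum over $k$. Using $p_k\to r$, the bound $p_k\le\kappa\mu$ and (4.4), we find
$$a\le LR\Big(\omega+\sqrt\kappa\,\|(S_\epsilon-\omega)_+\|_{L^2(\mu)}\Big)+4a\epsilon^{-2}\tau R^2 .$$
Let $\tau\to0$ and then $\epsilon\to0$. The functions $S_\epsilon$ are bounded and decrease to $|\nabla v|$, and $LR\omega=a/2$. Therefore
$$\mu(B\cap\{w\ge a\})\le H^2/a^2,\qquad\text{where }H=2LR\,\|\operatorname{Lip}w\|_{L^2(\lambda B)}.$$
The same bound holds for $-w$. It follows that
$$\int_B|w|\,d\mu\le2\int_0^\infty\min\big(\mu(B),H^2/a^2\big)\,da=4H\mu(B)^{1/2}.$$
Together with (D), this is (P). ∎

## 5. More General Schemes and Functionals

### 5.1. The Entropic Scheme on a Grid

Partition $\mathcal M$ into Borel cells $A_1,\dots,A_N$ of positive measure, with $A_i$ within distance $\sigma$ of a point $x_i\in A_i$. For probabilities on these points, let
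$$W_\gamma(p,q)=\min_\pi\sum_{i,j}\pi_{ij}\big(d(x_i,x_j)^2+\gamma(\log\pi_{ij}-1)\big),$$
where $\pi$ ranges over couplings of $(p,q)$. Let $K^N$ be the set of probabilities on the grid with $p(\{x_i\})\le\kappa\mu(A_i)$. For $p_0\in K^N$ and a target $r$ on the grid, the scheme of [20, Section 5.2] reads
$$p_k\in\operatorname*{argmin}_{p\in K^N}\ W_\gamma(p,p_{k-1})+\tau W_\gamma(p,r).$$
The quantities $f$, $f_*$, $D_k$ and $D_*$ keep their previous meaning.

**Proposition 5.1.** *Let $\tau\le1$. For every $k\ge1$, either (4.1) holds with $34T$ in place of $T$, or*
$$W(p_k,r)\le D_*+C\left(\sqrt{\frac{\sigma\operatorname{diam}\mathcal M}{\tau}}+\frac{\sigma+\sqrt{\gamma\log N}}{\tau}\right).$$

The discretization error in this bound does not grow with time.

*Proof.* Spread $p_{k-1}$ uniformly over the cells to obtain $\bar q\in K$. Let $\bar p$ be an exact step (2.1) from $\bar q$ with time step $\tau/4$, and let $\delta=W(\bar p,\bar q)$. Collapse $\bar p$ onto the grid to obtain $\hat p\in K^N$. Spreading and collapsing each move a measure by at most $\sigma$.

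Write $e_j=(D_j-D_*)_+$. By (2.2), (4.2) and the triangle inequality,
$$W(\hat p,r)^2\le D_{k-1}^2-\frac{4\delta^2}\tau+4\sigma\operatorname{diam}\mathcal M,\qquad e_{k-1}\le\sigma+\frac{5\Lambda\delta}\tau .$$
Also $W(\hat p,p_{k-1})^2\le2\delta^2+8\sigma^2$, and $W^2-2\gamma\log N\le W_\gamma+\gamma\le W^2$. Comparing $p_k$ with $\hat p$ thus gives
$$D_k^2\le D_{k-1}^2-\frac{2\delta^2}\tau+\zeta,\qquad\zeta=4\sigma\operatorname{diam}\mathcal M+\frac{8\sigma^2+4\gamma\log N}\tau .$$
With $\theta=\tau/(25\Lambda^2)$ and $\eta^2=2\sigma^2+\zeta/\theta$, we deduce
$$D_k^2\le D_{k-1}^2-\theta\,(e_{k-1}^2-\eta^2).$$

If $e_{k-1}\ge\eta$, then $e_k\le e_{k-1}$. If $e_{k-1}<\eta$, then $e_k\le2\eta$. So the inequality $e_j\le2\eta$ persists once it holds, and it gives the second alternative. If instead $e_k>2\eta$, then $e_0\ge\dots\ge e_k>2\eta$. Proposition 4.1 then applies with $3\theta/4$ in place of $\theta$ and gives the first alternative. ∎

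### 5.2. Two Crowds Attracting Each Other

Consider the pairwise attraction of [20, Section 5.3], without external potentials. For thresholds $\kappa\ge\kappa'$, start in $K_\kappa\times K_{\kappa'}$ and let $(p_k,q_k)$ minimize, over this set,
$$\frac1{2\tau}\big(W(p,p_{k-1})^2+W(q,q_{k-1})^2\big)+\frac12W(p,q)^2 .$$

**Proposition 5.2.** *We have $W(p_k,q_k)^2\le(1+\tau/\Lambda^2)^{-k}\,W(p_0,q_0)^2$, and the two crowds converge to a common limit.*

*Proof.* Let $D_k=W(p_k,q_k)$ and $\delta_k^2=W(p_k,p_{k-1})^2+W(q_k,q_{k-1})^2$. Inequality (2.2) still holds. The measure $p_k$ is a step (2.1) with target $q_k\in K_\kappa$, so (4.2) gives $D_k\le\Lambda\delta_k/\tau$. Hence $D_{k-1}^2\ge(1+\tau/\Lambda^2)D_k^2$. Finally $\delta_k\le\sqrt\tau D_{k-1}$ is summable, so both sequences converge. ∎

### 5.3. Porous Medium Congestion

We now replace the constraint by a power energy as in [20, Section 4.4]. For $m>1$ and $b>0$, let
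$$F(p)=\tfrac12W(p,r)^2+\int e(p)\,d\mu,\qquad e(\rho)=\frac b{m-1}\,\rho^m,$$
with $F(p)=\infty$ if $p$ has no density. Given $F(p_0)<\infty$, let $p_k$ minimize $\frac1{2\tau}W(\cdot,p_{k-1})^2+F$ over probability measures, with $\tau\le1$.

**Proposition 5.3.** *Estimate (4.1) holds with $F$ and $\min F$ in place of $f$ and $f_*$. The constant $T$ depends only on $(C_D,C_P,\lambda,m)$, and in particular not on $b$.*

*Proof.* We realize soft congestion as hard congestion with one more variable, a classical device in convex geometry [14].

Let $\beta$ be the inverse of $e'$. On $[0,H]$, define $\nu$ by $\nu([0,z])=\beta(z^2/2)$. Its density is a multiple of $z^{2/(m-1)-1}$, so $\nu$ is doubling with a constant depending only on $m$. Since this density is monotone, every interval $J=(z_0,z_1)\subset[0,H]$ satisfies
$$\iint_{J^2}|w(z)-w(z')|\,d\nu\,d\nu\le2\int_J|w'(z)|\,\nu([z_0,z])\,\nu([z,z_1])\,dz\le2|J|\,\nu(J)\int_J|w'|\,d\nu .$$
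Equip $\mathcal M\times[0,H]$ with the geodesic distance $(d^2+|z-z'|^2)^{1/2}$ and the measure $\mu\otimes\nu$. This space is doubling. It also satisfies (P), as one sees by changing one variable at a time on products of balls. Its constants depend on neither $b$ nor $H$.

For a bounded probability density $q$ and $H$ large enough, let $\hat q$ have density $1_{\{z^2/2<e'(q(x))\}}$ on the product. Its first marginal is $q$, and $\int\frac12z^2\,d\hat q=\int e(q)\,d\mu$. With $\hat r=r\otimes\delta_0$, we thus have $F(q)=\frac12W(\hat q,\hat r)^2$.

By Appendix A, $p_k=\beta((u-\varphi)_+)$, where $\varphi$ and $u$ satisfy (a) and (c) of Proposition 2.1. In particular $p_k$ is bounded for $k\ge1$, and so is the minimizer of $F$. Set $\hat\varphi(x,z)=\varphi(x)+z^2/2$ and $\hat u(x,z)=u(x)$. Since $\hat\varphi^c(y,0)=\varphi^c(y)$, the function $\hat\varphi$ is a Kantorovich potential for $(\hat p_k,\hat r)$. Moreover $\hat p_k=1_{\{\hat u>\hat\varphi\}}$ and $|\nabla\hat u|\le|\nabla u|$.

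Proposition 3.3 on the product, with threshold $1$, now gives a constant $\hat\Lambda$ such that
$$\sqrt{2F(p_k)}-\sqrt{2\min F}\le\hat\Lambda\,\delta_k/\tau .$$
Inequality (2.2) holds with $D_k=\sqrt{2F(p_k)}$, and Proposition 4.1 concludes the proof. ∎

## Discussion and Conclusion

Obstacles do not stop congested attraction from reaching the projection of its target. They can slow it down, turning a uniform exponential rate into a sharp rate $1/t$, but only when the target violates the density bound. Among compact doubling geodesic spaces, a uniform rate for admissible targets characterizes the Poincaré inequality.

Two questions are not settled here. The domain of Proposition 4.3 has rooms at arbitrarily small scales, and its data depend on $t$. We do not know whether a fixed polygon admits an exponential rate valid for all targets. Also, the error in Proposition 5.1 is small only when $\gamma\log N\ll\tau^2$. The finite-time results of [3] suggest that a weaker condition may suffice.

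## Appendix A. Optimality Conditions

We prove Proposition 2.1 together with its analogue for Section 5.3. Let $h$ be either the convex indicator of $K$ or the functional $p\mapsto\int e(p)\,d\mu$. Let $\Phi\subset C(\mathcal M)$ be the compact convex set of $(\operatorname{diam}\mathcal M)$-Lipschitz functions vanishing at a fixed point. For probabilities $p$ with $h(p)<\infty$ and for $\varphi,\chi\in\Phi$, set
$$\mathcal L(p;\varphi,\chi)=h(p)+\int\varphi\,dp+\int\varphi^c\,dr+\frac1\tau\Big(\int\chi\,dp+\int\chi^c\,dq\Big).$$
By Kantorovich duality, $\max_{\Phi^2}\mathcal L(p;\cdot)$ is the objective of the step.

The function $\mathcal L$ is convex and weakly lower semicontinuous in $p$. It is concave and continuous on the compact convex set $\Phi^2$. Under these conditions, Sion's theorem [22] gives $\inf_p\max_{\Phi^2}\mathcal L=\max_{\Phi^2}\inf_p\mathcal L$.

Fix $(\varphi,\chi)$ attaining the right side. It forms a saddle point with every minimizer $p$. Hence $\varphi$ is a Kantorovich potential for $(p,r)$, which is (a). If $\tau<\infty$, then $\chi$ is one for $(p,q)$.

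Moreover, $p$ minimizes $h(p)+\int(\varphi+\chi/\tau)\,dp$ among probabilities. Let $\alpha$ be a multiplier for the mass constraint in this problem, and set $u=\alpha-\chi/\tau$. Pointwise minimization gives (b) in the constrained case, and $e'(p)=(u-\varphi)_+$ in the power case.

If $\tau=\infty$, then $u$ is constant. Otherwise, let $(x,x')$ lie in the support of an optimal coupling of $(p,q)$. For every $z$,
$$u(x)-u(z)=\frac{\chi(z)-\chi(x)}\tau\le\frac{d(z,x')^2-d(x,x')^2}{2\tau}.$$
Thus $|\nabla u|(x)\le d(x,x')/\tau$, and integration gives (c). ∎
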